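# A Finite-Key Approach for State Secrecy in Stable Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many bits an eavesdropper must miss for the current state of a plant to stay secret forever. State-Secrecy Codes need only one missed packet, but that packet consists of real numbers. We consider a stable $n$-dimensional linear plant with nondegenerate Gaussian noise, and one finite key that is never renewed. At every time, the current state must be independent of all packets sent so far, while the user tracks it with asymptotic mean square error $D$. We compare the shortest such key with the one-time pad that protects a single sample at the same error. As $D\to0$, a scalar plant needs asymptotically twice as many bits, and a planar plant needs $\Theta(\log\log(1/D))$ additional bits. For $n\ge3$, the number of additional bits converges to an explicit constant that depends only on $n$ and is smaller than $0.81$. For packet-dropping channels with reliable acknowledgments, we also give a code with bounded packet length and no prior key. If the eavesdropper misses one packet that the user receives, her conditional law of the state converges almost surely to the stationary law.

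## I. Introduction

A sensor reports the state of a linear plant to a user, and an eavesdropper listens. Tsiamis, Gatsis and Pappas [1]–[3] showed that one *critical event*, in which the user receives a packet and the eavesdropper does not, can protect the current state indefinitely. Their State-Secrecy Codes pass the missed value through unstable artificial dynamics, which drive the eavesdropper's error to its open-loop level.

The missed packet acts as a key, and it has infinitely many digits. It is therefore natural to ask whether the phenomenon depends on infinite precision. Can a finite secret protect the current state forever? If so, how much longer must it be than a key that protects the state once?

Shannon's bound [4] rules out hiding the whole trajectory with a finite key, but it does not apply when only the current state is protected. The difficulty is that the eavesdropper can test every candidate key against the dynamics for an unlimited time. Our code makes the packets independent of the key and also independent of the current state. They reveal only the relation between the two.

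Related work includes [5], [6], where short keys force a large estimation error on the eavesdropper. That guarantee is weaker than independence. For example, the mirroring scheme of [5] maximizes her average error but reveals the state up to a reflection. Error criteria are also used in recent work on partial encryption [7]. Key reuse with secrecy of all messages is studied in [8], and secrecy of individual symbols in a block in [9]. The mechanisms of [10] hide the initial state of a Markov chain. To our knowledge, the tradeoff between a fixed key, the user's error, and permanent independence of the current state has not been studied.

For stable plants with nondegenerate Gaussian noise, we obtain the following results.

- We determine the required key length at high resolution: up to $o(1)$ bits for $n\ge3$, and up to $O(\log\log(1/D))$ bits for $n\le2$ (Theorem 1).
- The lower bounds remain valid if the secret is a missed packet from a finite alphabet, and the eavesdropper's conditional law is only required to converge to the stationary one (Theorem 2).
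- With reliable acknowledgments, a code with bounded packet length attains this convergence after one critical event, with arbitrarily small asymptotic error at the user's reception times (Theorem 3).

## II. Problem formulation

### A. Dynamical system model

The plant is
$$x_{k+1}=Ax_k+w_{k+1},\qquad x_k\in\mathbb R^n,$$
where $x_0\sim\mathcal N(0,\Sigma_0)$ and the noises $w_k\sim\mathcal N(0,Q)$ are independent. The model and the code are public.

**Assumption 1.** All eigenvalues of $A$ lie strictly inside the unit circle, and $Q,\Sigma_0\succ0$. ⋄

Let $\pi_k$ be the law of $x_k$. Let $\pi=\mathcal N(0,P_\infty)$ be the stationary law, with density $f$. The prediction operator $T$ is the linear operator on measures that maps the law of $x$ to the law of $Ax+w$.

For a signed measure $\sigma$, write
$$\|\sigma\|=\int d|\sigma|,\qquad \|\sigma\|_*=\int(1+|x|^2)\,d|\sigma|.$$
Stability gives $\sup_i\|T^i\sigma\|_*\le C\|\sigma\|_*$. It also gives $\|T^i\mu-\pi\|_*\to0$ for every probability measure $\mu$ with finite second moment, by Scheffé's lemma.

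### B. Channel model

We use two models. In both, the sensor is causal and may randomize privately.

In the *keyed model*, the sensor and the user share a key $K$ that is uniform on $M$ values and independent of the plant. Every packet $z_k$ reaches both the user and the eavesdropper.

The *packet-dropping model* is that of [1]. There is no key. The variables $\gamma_{u,k},\gamma_k\in\{0,1\}$ indicate reception by the user and by the eavesdropper. They have an arbitrary joint law, independent of the plant and of the sensor's randomization. Acknowledgments are reliable and public. A critical event at time $k$ means $\gamma_{u,k}=1$ and $\gamma_k=0$.

In both models, $\mathcal I_k$ denotes the eavesdropper's information up to time $k$.

### C. MMSE estimation

For a finite measure $\nu$, let
$$V(\nu)=\inf_{y\in\mathbb R^n}\int|x-y|^2\,d\nu(x).$$
The infimum is attained at the centroid of $\nu$. A *family* is a tuple $(\nu_a)$ of finite measures indexed by *labels* $a$. Its *cost* is $\sum_aV(\nu_a)$.

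If $\nu_a=\mathbb P(K=a,\ x_k\in\cdot\mid\mathcal I_k)$, then $\sum_a\nu_a$ is the eavesdropper's conditional law of the state. The expected cost is the minimum mean square error (mmse) of a receiver who also knows $K$.

### D. Problem

**Definition 1 (Exact secrecy).** A keyed code achieves exact secrecy if $x_k$ is independent of $(z_0,\dots,z_k)$ for every $k\ge0$. ⋄

Let $D_\infty(M)$ be the infimum, over such codes, of
$$\limsup_{k\to\infty}\mathbb E\big|x_k-\mathbb E[x_k\mid K,z_0,\dots,z_k]\big|^2 .$$

The benchmark is the same problem for a single sample with law $\pi$. Its value is the quantization error
$$D_1(M)=\inf_{|F|\le M}\int\operatorname{dist}(x,F)^2\,d\pi(x).$$
Indeed, given the packet, the sample still has law $\pi$ and the estimate takes at most $M$ values. A one-time pad on the quantizer index attains this bound.

Let $b_\infty(D)=\log_2\min\{M:D_\infty(M)\le D\}$, and define $b_1(D)$ in the same way from $D_1$. Our goal is to compare these two key lengths.

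Throughout, $M$ is sufficiently large. The constants $c,C>0$ do not depend on $M$ or on time, and $\tilde O$ hides powers of $\log M$.

## III. Coding scheme

The sensor and the user share a secret label. The packets determine a public family, which describes where the state lies under each possible label. Prediction spreads these measures out. The next packet must concentrate them again without changing their masses or their sum.

**Definition 2 (Splitting).** A splitting of $(\nu_a)$ is a random family $(\nu'_a)$, with finitely many values, such that

- (S1) $\mathbb E\nu'_a=\nu_a$ for every $a$;
- (S2) $\|\nu'_a\|=\|\nu_a\|$ for every $a$;
- (S3) $\sum_a\nu'_a=\sum_a\nu_a$. ⋄

Splittings can be composed, and they can be applied to a subset of the labels. We may also set aside part of each measure, split the rest, and add that part back.

The following is a version of the splitting lemma of Aumann and Maschler [11].

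**Proposition 1.** Let $S$ be the label. Suppose that, given the past packets, $\mathbb P(S=a,\ x_k\in\cdot)=\nu_a$. Let a splitting take the value $(\nu_a^j)$ with probability $\lambda_j$, and let the sensor send $j$ with probability
$$\lambda_j\,\frac{d\nu_S^j}{d\nu_S}(x_k).\tag{1}$$
Then, given the past packets, $j$ is independent of $S$, and $j$ is independent of $x_k$. The updated family is $(\nu_a^j)$. ⋄

To reach the optimal constant, we allow labels of unequal probability. A *pattern* is a partition of $[0,1)^n$ into nonempty sets $W_1,\dots,W_m$, each a union of half-open grid cubes of side $1/q$. Let $v_t$ be the volume of $W_t$, and put
$$e=\sum_tV(\mathrm{Leb}|_{W_t}).$$
The pattern is fixed as $M\to\infty$, and constants may depend on it. We use $N=\lfloor M/m\rfloor$ labels of each *type* $t$. A label $a$ of type $t$ has probability $p_a=v_t/N$.

**Algorithm 1 (Finite-key code).**

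1. Choose $k_1\ge1$ such that $\|\pi_k-\pi\|_*\le M^{-3}$ for all $k\ge k_1$.
2. Draw $S$ with law $p$, and include $S+K\bmod M$ in the first packet. Set $\nu_a=p_a\pi_0$.
3. For $k=0,1,\dots$:
   - Use the trivial splitting if $k<k_1$, and the splitting of Lemma 2 below otherwise.
   - Send $j$ according to (1). The user outputs the centroid of $\nu_S^j$.
   - Replace each $\nu_a$ by $T\nu_a^j$.

**Theorem 1 (Key length).** Under Assumption 1, the following hold as $M\to\infty$ and $D\to0$.

a) If $n\ge3$, then
$$\frac{D_\infty(M)}{D_1(M)}\to\kappa_n:=\Big(1-\frac2n\Big)^{-n/2}\Big(1+\frac2n\Big)^{-(n+2)/2},$$
and $b_\infty(D)-b_1(D)\to\frac n2\log_2\kappa_n\in(0,0.81)$.

b) If $n=2$, then
$$\frac{c\log M}{M}\le D_\infty(M)\le\frac{(\log M)^C}{M},\qquad b_\infty=b_1+\Theta(\log b_1).$$

c) If $n=1$, then
$$\frac{c}{M\log M}\le D_\infty(M)\le\frac{(\log M)^C}{M},\qquad b_\infty=2b_1+O(\log b_1).$$

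The codes that give the upper bounds use packets of $O(\log M)$ bits. ⋄

The lower bounds hold under much weaker requirements.

**Theorem 2 (Converse).** Let Assumption 1 hold. Let $(\mathcal I_k)$ be any filtration and $K$ any random variable with at most $M$ values. Both may depend arbitrarily on the plant. Suppose that
$$\mathbb E[\phi(x_k)\mid\mathcal I_k]\to\int\phi\,d\pi\quad\text{in probability}\tag{2}$$
for every bounded continuous $\phi$. Then
$$\liminf_{k\to\infty}\mathbb E\big|x_k-\mathbb E[x_k\mid\mathcal I_k,K]\big|^2\ \ge\ \begin{cases}(\kappa_n-o(1))D_1(M),&n\ge3,\\ c\log M/M,&n=2,\\ c/(M\log M),&n=1,\end{cases}\tag{3}$$
where the right-hand side depends only on $M$ and $\pi$. ⋄

For the linear codes of [1], the conditional law is Gaussian, so their covariance guarantee implies (2). Taking $K$ to be the missed packet shows that (3) limits every code with $M$-valued packets that achieves (2) when only one packet is missed.

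The next theorem shows that the channel can supply the secret, although the sensor never learns when this has happened.

**Theorem 3 (One critical event).** Let Assumption 1 hold. For every large $M$, there is a code for the packet-dropping model, with packets of $O(M\log M)$ bits, that has the following properties.

(i) For every channel realization with infinitely many user receptions, the limit superior of the user's mean square error along the reception times is $O(M^{-2/n})$ if $n\ge3$, and $\tilde O(1/M)$ if $n\le2$.

(ii) If a critical event occurs at least once with probability one, then
$$\big\|\mathbb P(x_k\in\cdot\mid\mathcal I_k)-\pi\big\|_*\to0\quad\text{almost surely}.$$
In particular, the eavesdropper's mmse covariance converges almost surely to $P_\infty$. ⋄

The theorems rest on four lemmas. The first combines the vertex-counting argument of discrepancy theory [12] with a dyadic decomposition of the kind used in [13].

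**Lemma 1 (Rounding).** Consider a family of nonzero measures on a cube of side $H$. Suppose their masses are at most $w$ and they span a space of dimension at most $d$. For every $\ell\ge0$, there is a splitting in which each label is either *settled* or *stuck*, as follows.

a) A settled label has $\nu'_a=\|\nu_a\|\,\nu_a(\cdot\mid G)$ for a dyadic subcube $G$ of side $2^{-\ell}H$.

b) At most $Cd2^{n\ell}$ labels are stuck. Their total cost is at most $CdwH^2\sum_{j<\ell}2^{(n-2)j}$.

In particular, if $n\ge3$, a family of $L$ identical measures has a splitting of cost at most
$$CwH^2L^{1-2/n}.\tag{4}$$
Here $C$ depends only on $n$. ⋄

Gaussian noise makes every predicted family nearly low-dimensional, so Lemma 1 can be used at every time step. From now on, set
$$H=2\lceil\log M\rceil,\qquad B_0=[-H/2,H/2)^n,\qquad h=2^{-\ell}H.$$
Here $\ell$ is the least integer for which $h\le M^{-0.9/n}$ if $n\ge3$, or $h\le1/M$ if $n\le2$. The *law of type $t$* is $\xi_t=v_t^{-1}\sum_{a\text{ of type }t}\nu_a$.

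**Lemma 2 (Localization).** Suppose each $\nu_a$ is the image under $T$ of a measure of mass $p_a$, and
$$\Big\|\sum_a\nu_a-\pi\Big\|_*\le M^{-3},\qquad\max_t\|\xi_t-\pi\|\le\sqrt h.\tag{5}$$
Then there is a splitting with $M^{O(1)}$ values and expected cost at most
$$\Gamma(M)=\begin{cases}(1+o(1))\,eN^{-2/n}\int f^{1-2/n},&n\ge3,\\ \tilde O(1/M),&n\le2,\end{cases}$$
uniformly over such families. For every value of the splitting, the new and old laws of each type can be coupled within distance $\sqrt n\,h$. ⋄

For the converse, consider probability vectors $p$ on $M$ labels, and random families, possibly with infinitely many values, that satisfy
$$\|\nu_a\|=p_a,\qquad\sum_a\nu_a=\pi,\qquad\mathbb E\nu_a=p_a\pi.\tag{6}$$
Let $\Lambda(M)$ be the infimum of their expected cost.

**Lemma 3 (Limit family).** Under the hypotheses of Theorem 2, the left-hand side of (3) is at least $\Lambda(M)$. ⋄

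**Lemma 4 (Cost bound).** $\Lambda(M)$ is at least the right-hand side of (3). ⋄

**Remark 1 (The critical dimension).** The last condition in (6) is what distinguishes permanent secrecy from one-time secrecy. The posterior of the key converges, while the plant forgets its past. Each label must therefore visit the state space according to $\pi$. Informally, the user's possible estimates then have density $f$, whereas an optimal quantizer has density proportional to $f^{n/(n+2)}$. The resulting local error, of order $(Mf)^{-2/n}$, is integrable against $f$ exactly when $n\ge3$. ⋄

**Remark 2 (Comparison with quantization).** The integral $\int f^{1-2/n}$ is known from quantization with equal masses [13], [14], as is the scalar rate $1/(M\log M)$ [15]. Here no masses are prescribed, and the constraint comes from the dynamics. The equal-mass constant is conjectured in [14] to equal the unconstrained one. Using types lets us obtain the exact limit without that conjecture. ⋄

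## IV. Extensions and Discussion

**Unstable plants.** Under exact secrecy, the user's error at time $k$ is at least the $M$-point quantization error of $\pi_k$. If $A$ has an eigenvalue of modulus at least one, the covariance of $\pi_k$ is unbounded, so $D_\infty(M)=\infty$. Stability is therefore necessary.

**Finite-state plants.** For a finite state space, one can ask for zero error. The answer depends on an arithmetic condition.

**Proposition 2.** Let $(x_k)$ be a stationary, irreducible, aperiodic Markov chain on a finite set. Some finite key allows exact secrecy and error-free decoding of $x_k$ at every time $k$ if and only if all stationary probabilities are rational. ⋄

**Limitations.** As in [1], past states are not protected. The sensor stores $M$ measures, so the codes are much more complex than the linear ones. Theorem 3 uses long packets, and gives neither the sharp constant nor a convergence rate. Theorem 2 does not cover nonlinear codes that only control the eavesdropper's covariance.

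## V. Numerical values

The table evaluates the limits in Theorem 1a). They do not depend on $A$ or $Q$, although the speed of convergence may.

| Dimension $n$ | 3 | 4 | 6 | 10 |
|---|---|---|---|---|
| Error ratio $\kappa_n$ | 1.449 | 1.185 | 1.068 | 1.022 |
| Additional key bits | 0.803 | 0.490 | 0.284 | 0.157 |

## VI. Conclusion

A finite secret can hide the current state of a stable Gaussian plant forever. In dimension three or more, and at high resolution, this costs less than one bit beyond hiding a single sample. For scalar plants, it asymptotically doubles the key length. The exact logarithmic factors for $n\le2$ and the design of low-complexity codes remain open.

## Appendix

### Standard results

**Zador's theorem** [16, Theorem 6.2]. The constant
$$Z_n=\inf_{F\text{ finite, nonempty}}|F|^{2/n}\int_{[0,1]^n}\operatorname{dist}(x,F)^2\,dx$$
is positive, and
$$M^{2/n}D_1(M)\to Z_n\Big(\int f^{n/(n+2)}\Big)^{(n+2)/n}.$$

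For $\theta>0$ we have $\int f^\theta=\theta^{-n/2}f(0)^{\theta-1}$. Hence, for $n\ge3$,
$$\kappa_nM^{2/n}D_1(M)\to Z_n\int f^{1-2/n}.\tag{7}$$

**Conditional dominated convergence** [17, Section 4.6]. If $\Delta_k\to0$ almost surely and $\mathbb E\sup_k|\Delta_k|<\infty$, then $\mathbb E[\Delta_k\mid\mathcal I_k]\to0$ almost surely, for every filtration $(\mathcal I_k)$.

### Proof of Proposition 1

By (S1), the derivatives in (1) exist and the probabilities sum to one. Given the past packets,
$$\mathbb P(j,\ S=a,\ x_k\in\cdot)=\lambda_j\nu_a^j.$$
Taking masses and using (S2) gives independence from $S$. Summing over $a$ and using (S3) gives independence from $x_k$. Dividing by $\lambda_j$ gives the update. ∎

### Proof of Theorem 1

The lower bounds follow from Theorem 2, since exact secrecy makes the eavesdropper's conditional law equal to $\pi_k$.

Now consider Algorithm 1. The variable $S+K\bmod M$ is independent of the label, the plant and the other messages jointly, so it gives the eavesdropper no information. By Proposition 1 and induction, her conditional law at time $k$ is $\pi_k$. This is exact secrecy.

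We check that (5) holds for all $k\ge k_1$, along every packet history. The first condition follows from the choice of $k_1$. At time $k_1$, every type has law $\pi_{k_1}$, so the second holds as well.

Each splitting moves the law of a type by at most $\sqrt n\,h$. Compose these couplings, using the same noise in each prediction. After the transmission at time $k$, the law of each type is then coupled with $\pi_k$ within distance
$$\sqrt n\,h\sum_{i\ge0}\|A^i\|\le Ch.$$
Since $\|T\delta_x-T\delta_y\|\le C|x-y|$, the next predicted laws satisfy
$$\|\xi_t-\pi\|\le Ch+M^{-3}\le\sqrt h.$$
This closes the induction. Lemma 2 gives $D_\infty(M)\le\Gamma(M)$, with packets of $O(\log M)$ bits. For $n\le2$, take the trivial pattern $m=1$.

For $n\ge3$, fix $\varepsilon>0$ and take a set $F$ that attains $Z_n$ within $\varepsilon$. Assign each cube of a sufficiently fine grid to the point of $F$ nearest to its center, and discard unused points. This gives a pattern with $m^{2/n}e\le Z_n+2\varepsilon$. Therefore
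$$\limsup_{M\to\infty}M^{2/n}D_\infty(M)\le(Z_n+2\varepsilon)\int f^{1-2/n}.$$
Let $\varepsilon\to0$ and use (7).

The statements about key lengths follow by inverting these estimates. Here we use $D_1(M)\asymp M^{-2/n}$, and $D_\infty(M)\ge\Lambda(M)\ge D_1(M)>0$ for every $M$. Finally,
$$\frac n2\ln\kappa_n=\sum_{j\ge3}\Big(\frac1j-\frac{(-1)^j}{j(j-1)}\Big)\Big(\frac2n\Big)^{j-2}$$
has positive coefficients. It is thus positive and decreasing in $n$, and $\frac32\log_2\kappa_3<0.81$. ∎

### Proof of Theorem 2

Combine Lemmas 3 and 4. ∎

### Proof of Theorem 3

*Part A: construction.* Use the trivial pattern, with labels in $\mathbb Z_M$. Write $\mu_a=M\nu_a$ and $\bar\mu=\sum_a\nu_a$. Initially, all $\mu_a$ equal $\pi_0$ and the label is $0$.

Packet $k$ carries a fresh uniform variable $\zeta_k\in\mathbb Z_M$. As in key generation from erasures [18], both parties compute
$$K_k=\sum_{i<k}\gamma_{u,i}\zeta_i\bmod M.$$
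The label can be replaced safely when all the $\mu_a$ coincide. We create such times by occasional pauses.

Divide time into consecutive deterministic blocks. Independently, block $j\ge1$ is a *pause* with probability $1/j$. During a pause the family is only predicted, except that the last step ends with a *test*.

To define the test, let $\omega=\min_a\mu_a$. The test succeeds with probability $\|\omega\|$, and then every $\mu_a$ becomes $\omega/\|\omega\|$. Otherwise, $\mu_a$ becomes $(\mu_a-\omega)/(1-\|\omega\|)$. This operation satisfies (S1) and (S2), and it is implemented by (1). It is the classical Doeblin decomposition, which is also used for privacy in [10].

After a success at time $k$, the label is replaced by $K_k$. Outside pauses, the sensor applies Lemma 2 through (1) if the latest test succeeded. Otherwise it only predicts. We call the pause decisions, test results and splitting indices the *messages*. They determine the family.

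There are finitely many message histories before block $j$, and all the associated measures have finite second moments. We can therefore choose the block lengths recursively so that, just before a test in block $j$,
$$\sum_a\|\mu_a-\pi\|_*\le\varepsilon_j:=2^{-j}M^{-4}.$$
Then $\|\omega-\pi\|_*\le\varepsilon_j$, and the test fails with probability at most $\varepsilon_j$.

Between tests, $\bar\mu$ evolves by $T$, because of (S3). Thus, from a success in block $j$ until the next test,
$$\|\bar\mu-\pi\|_*\le C\varepsilon_j.\tag{8}$$
This verifies (5). By the Borel–Cantelli lemmas, there are almost surely infinitely many tests and only finitely many failures.

Besides $\zeta_k$, the packet contains a flag and a table. The flag indicates whether a success has occurred since the user's previous reception. If so, the current label equals $K_k$; otherwise it is unchanged. The user therefore knows the label at every reception.

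The table lists the $M$ centroids, rounded to precision $1/M$, when Lemma 2 is applied. At other times it is zero. The listed centroids have squared norm at most $M\|\bar\mu\|_*\le CM$, so the packet has $O(M\log M)$ bits.

*Part B: independence.* Condition on all $\zeta_i$ and all channel outcomes, and let $S_k$ be the current label. By induction, the law of $x_k$ given the messages is $\mu_{S_k}$. Indeed, by (S2), rule (1) selects each outcome with a probability that does not depend on the label, and it updates the law of the state as prescribed. Replacing the label after a success preserves the claim, since all the $\mu_a$ then coincide.

The same induction shows that the law of the messages does not depend on the conditioning. Hence the messages are independent of the variables $\zeta_i$ and the channel outcomes jointly.

*Part C: the user.* Fix a channel realization as in (i). Let $E_k$ be the event that $k$ is outside a pause, and that the latest test succeeded and took place after the first reception. Then $\mathbb P(E_k)\to1$.

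On $E_k$, the label is uniform given the messages. Moreover, $E_k$ is determined before the splitting at time $k$. Its contribution to the error of the table estimate is therefore at most $\Gamma(M)+n/M^2$. The contribution of its complement tends to zero, because the table is bounded and the variables $|x_k|^2$ are uniformly integrable. This proves (i).

*Part D: the eavesdropper.* Let $k_0$ be the first critical time. Let $\mathcal G_k$ be generated by all channel outcomes, all $\zeta_i$ with $i\ne k_0$, and the messages up to time $k$. Then $\mathcal I_k\subseteq\mathcal G_k$. By Part B, $\zeta_{k_0}$ is uniform given $\mathcal G_k$.

Let $\Pi_k$ be the law of $x_k$ given $\mathcal G_k$. From the first success after $k_0$ onward, $S_k$ equals $\zeta_{k_0}$ plus a $\mathcal G_k$-measurable quantity. Hence $\Pi_k=\bar\mu$. By (8), $\Delta_k:=\|\Pi_k-\pi\|_*\to0$ almost surely.

It remains to dominate $\Delta_k$. At all times, $\Pi_k\le M\bar\mu$. Let $Y_j$ be the value of $\|\bar\mu\|_*$ just after a failure in block $j$, and put $Y_j=0$ if there is no such failure. Given the history just before a test, the mean of $Y_j$ is at most $\|\bar\mu-\omega\|_*\le2\varepsilon_j$. Therefore
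$$\mathbb E\sup_k\Delta_k\le CM\Big(1+\sum_j\mathbb EY_j\Big)<\infty.$$
Convexity and conditional dominated convergence now give
$$\|\mathbb P(x_k\in\cdot\mid\mathcal I_k)-\pi\|_*\le\mathbb E[\Delta_k\mid\mathcal I_k]\to0\quad\text{almost surely}.\qquad∎$$

### Proof of Lemma 1

Let $I$ be the set of labels, and let $B_1,\dots,B_{2^n}$ be the dyadic children of the cube. Introduce variables $y_{ai}\ge0$ for the pairs with $\nu_a(B_i)>0$, subject to
$$\sum_iy_{ai}=1\quad(a\in I),\qquad \sum_ay_{ai}\|\nu_a\|\,\nu_a(\cdot\mid B_i)=\sum_a\nu_a|_{B_i}\quad(1\le i\le2^n).$$
These equations have rank at most $|I|+2^nd$. A vertex of the resulting polytope has at most that many positive coordinates. Every label has at least one, so at most $2^nd$ labels have more than one.

The point $y_{ai}=\nu_a(B_i)/\|\nu_a\|$ is feasible. Write it as the mean of a random vertex $y$, and set
$$\nu'_a=\|\nu_a\|\sum_iy_{ai}\,\nu_a(\cdot\mid B_i).$$
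This is a splitting. Declare the labels with several positive coordinates stuck. The other labels assigned to a given child again span a space of dimension at most $d$, so we can repeat the step in each child, for $\ell$ generations in total.

In generation $j$, at most $2^{nj}2^nd$ labels become stuck. Each has cost at most $nwH^24^{-j}$. Summing over $j$ proves b).

For (4), take $d=1$ and $2^{n\ell}\le L<2^{n(\ell+1)}$. The settled labels contribute at most $nLwH^24^{-\ell}$, and the stuck labels at most $CwH^22^{(n-2)\ell}$. ∎

### Proof of Lemma 2

*Step 1: reduction of dimension.* The density $g_a$ of $\nu_a/p_a$ is a mixture of translates of the $\mathcal N(0,Q)$ density $\varphi$. By Fourier inversion, its directional derivatives of order $j$ are bounded by $C^{j+1}\sqrt{j!}$. Also, $\varphi(x+u)\le C\varphi(x)^{1/2}$ for $|u|\le\sqrt n$. Jensen's inequality then gives
$$g_a(x+u)\le Cg_a(x)^{1/2}\qquad(|u|\le\sqrt n).\tag{9}$$

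Divide $B_0$ into unit cubes. On each, the Taylor polynomial of degree $H-1$ at the center approximates $g_a$ within $C^{H+1}/\sqrt{H!}\le M^{-7}$.

If $g_a\ge2M^{-7}$ throughout the unit cube, let $\tilde g_a$ be this polynomial minus $M^{-7}$. Otherwise, let $\tilde g_a=0$ on that cube. Using (9) in the second case, we get
$$0\le\tilde g_a\le g_a\le\tilde g_a+M^{-3}\quad\text{on }B_0.$$
The measures $\alpha_a=p_a\tilde g_a\mathbf 1_{B_0}\,dx$ span a space of dimension at most $H^{2n}$.

Set aside $\beta_a=\nu_a-\alpha_a$. By (5) and the Gaussian tail bound, $\sum_a\|\beta_a\|_*=\tilde O(M^{-3})$. In particular, $\|\alpha_a\|\ge(1-1/M)p_a$. All centroids below lie in $B_0$, so adding the $\beta_a$ back increases the cost by at most $\tilde O(M^{-3})$.

*Step 2: rounding.* Apply Lemma 1 to the $\alpha_a$, separately for each type, down to cubes $G$ of side $h$. The law of each type is unchanged.

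If $n\le2$, the total cost is $\tilde O(1/M)+nh^2=\tilde O(1/M)$, and we go to Step 6. If $n\ge3$, there are $\tilde O(M^{0.9})$ stuck labels, with total cost
$$\tilde O(h^{2-n}/M)=\tilde O(M^{-0.1-1.8/n})=o(M^{-2/n}).$$

*Step 3: flattening.* Write $U_G$ for the uniform law on a set $G$. Call a label settled in $G$ *flat* if $\inf_Gg_a\ge\sqrt h$.

By (S1), label $a$ settles in $G$ with probability at most $\alpha_a(G)/\|\alpha_a\|$. The densities $g_a$ are uniformly Lipschitz. Hence the probability that $a$ is settled but not flat is at most $CH^n\sqrt h$.

For a flat label, $\tilde g_a$ is constant on $G$ up to a factor $1\pm C\sqrt h$. Its measure therefore dominates $(1-\eta)p_aU_G$, where $\eta=C\sqrt h$ is the same for all labels. Keep this part and set aside the excess. Also set aside the settled labels that are not flat.

The expected mass set aside in this step is $\tilde O(\sqrt h)$. It costs at most $nh^2$ per unit mass, since each label will stay in its cube. The total is $\tilde O(h^{5/2})=o(M^{-2/n})$.

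Let $N_t(G)$ be the number of flat labels of type $t$ in $G$. Step 2 preserved the law of each type, so
$$(1-\eta)N_t(G)\le N\xi_t(G).$$
The bounds on stuck and non-flat labels give $\mathbb E\sum_GN_t(G)\ge N-O(N^{1-c})$. Combining these two facts with (5), we obtain
$$\mathbb E\sum_G|N_t(G)-N\pi(G)|=O(N^{1-c}).\tag{10}$$

*Step 4: placing the pattern.* Fix $G$. Put $N_*(G)=\min_tN_t(G)$ and $s=\lfloor N_*(G)^{1/n}\rfloor$. If $s\ge1$, select $s^n$ flat labels of each type and perform two splittings.

First, tile space with copies of the pattern, scaled to side $h/s$ and aligned with $G$. Shift the tiling by a uniform element of $\frac h{sq}\{0,\dots,q-1\}^n$. Let $R_t$ be the part of $G$ covered by copies of $W_t$. It has volume $v_th^n$, and it contains each point of $G$ with probability $v_t$. Thus
$$\mathbb EU_{R_t}=U_G,\qquad\sum_tv_tU_{R_t}=U_G.$$
Replacing $U_G$ by $U_{R_t}$ for the selected labels of each type $t$ is therefore a splitting.

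Second, $G$ contains at least $(s-1)^n$ complete tiles. Hence $s^nU_{R_t}$ is a sum of $s^n$ probability measures: $(s-1)^n$ uniform laws on complete copies of $W_t$, and identical copies of one remainder law. Assign these measures to the selected labels of type $t$ by a uniform cyclic shift. This is again a splitting.

The labels that receive complete copies have total cost at most
$$\frac{s^n}{N}\Big(\frac hs\Big)^2e\ \le\ \frac{eh^2}{N}N_1(G)^{1-2/n}.\tag{11}$$

For every $s\ge0$, the number of remaining flat labels of type $t$ is $L_t(G)=N_t(G)-(s-1)_+^n$. They form at most two groups of identical measures on $G$. By (4), they can be split at cost at most
$$\frac{Ch^2}{N}L_t(G)^{1-2/n}.\tag{12}$$

*Step 5: summation.* There are $J=(H/h)^n=\tilde O(M^{0.9})$ cubes. Suppose $X(G)\ge0$ and $\mathbb E\sum_GX(G)=O(N^{1-c})$. Hölder's inequality gives
$$\frac{h^2}N\,\mathbb E\sum_GX(G)^{1-2/n}\le\frac{H^2}N\Big(\mathbb E\sum_GX(G)\Big)^{1-2/n}=o(N^{-2/n}).\tag{13}$$

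We have
$$L_t\le N_t-N_*+2nN_*^{1-1/n},\qquad \sum_GN_*(G)^{1-1/n}\le J^{1/n}N^{1-1/n}.$$
Together with (10), these give $\mathbb E\sum_GL_t(G)=O(N^{1-c})$. By (13), the terms (12) have expected sum $o(N^{-2/n})$.

In (11), use
$$N_1(G)^{1-2/n}\le(N\pi(G))^{1-2/n}+|N_1(G)-N\pi(G)|^{1-2/n}.$$
The second term is negligible by (10) and (13). The first gives the Riemann sum
$$eN^{-2/n}\sum_Gh^n\Big(\frac{\pi(G)}{h^n}\Big)^{1-2/n}=(1+o(1))\,eN^{-2/n}\int f^{1-2/n}.$$

*Step 6: remaining claims.* The law of a type changes only in Step 4, which preserves its mass in every cube $G$. This gives the coupling.

For every outcome, the density of $\nu'_a-\beta_a$ is piecewise polynomial of degree less than $H$, on a common partition of $B_0$ into $M^{O(1)}$ boxes. Indeed, in each coordinate it suffices to cut at the integers and at the points $-H/2+ih/r$, for integers $i$ and $1\le r\le qM$.

The pair consisting of the family and its cost thus lies in an affine space of dimension $M^{O(1)}$. By Carathéodory's theorem, we can retain $M^{O(1)}$ outcomes and reweight them without changing the mean family or the expected cost. ∎

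### Proof of Lemma 3

Let $\nu_{a,k}=\mathbb P(K=a,\ x_k\in\cdot\mid\mathcal I_k)$. The mass vector $p_k=(\|\nu_{a,k}\|)_a$ is a bounded martingale, so it converges almost surely to some $p_\infty$.

The laws $\pi_k$ are tight. Hence the random families are tight for the weak topology. Choose a subsequence that realizes the limit inferior in (3) and converges in distribution to a random family $(\nu_a)$. Let $p$ be its mass vector. By (2), $\sum_a\nu_a=\pi$ almost surely.

For $\nu\ne0$,
$$V(\nu)=\frac1{2\|\nu\|}\iint|x-y|^2\,d\nu(x)\,d\nu(y).\tag{14}$$
Since also $V(0)=0$, the function $V$ is weakly lower semicontinuous. The limit inferior in (3) is therefore at least $\mathbb E\sum_aV(\nu_a)$.

For every bounded random variable $Y$ and every bounded continuous $\phi$,
$$\mathbb E[Y\phi(x_k)]\to\mathbb E[Y]\int\phi\,d\pi.$$
This holds when $Y$ is a function of $x_0,\dots,x_j$, because the conditional law of $x_k$ tends to $\pi$. The general case follows by conditioning $Y$ on the whole trajectory and approximating in $L^1$.

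Consequently, for every continuous function $\psi$ on the simplex,
$$\mathbb E\Big[\psi(p_k)\int\phi\,d\nu_{a,k}\Big]=\mathbb E\big[\psi(p_k)\mathbf 1_{K=a}\,\phi(x_k)\big]\to\mathbb E\big[\psi(p_\infty)\mathbf 1_{K=a}\big]\int\phi\,d\pi.$$
Pass to the subsequence and compare with the case $\phi=1$. This yields $\mathbb E[\nu_a\mid p]=p_a\pi$. Conditionally on $p$, the family therefore satisfies (6), so its expected cost is at least $\Lambda(M)$. ∎

### Proof of Lemma 4

Consider a random family satisfying (6), with expected cost $D$.

*Case $n\le2$.* Let $r(x)$ be the radius of the ball centered at $x$ that has $\pi$-measure $1/(4M)$. Suppose $p_a\ge1/(2M)$. Since $\nu_a\le\pi$, at least half the mass of $\nu_a$ lies outside this ball, for every $x$. By (14),
$$V(\nu_a)\ge\frac14\int r^2\,d\nu_a.$$
Such labels have total probability at least $1/2$. Taking expectations and using (6) gives
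$$D\ge\frac18\int r^2\,d\pi.\tag{15}$$

Choose $R=C\sqrt{\log M}$ so that $\{f\ge1/M\}\subseteq\{|x|\le R\}$. For $|x|\le R$, we have $f\le Cf(x)$ within distance $1/R$ of $x$. Hence
$$r(x)\ge\min\{1/R,\ c(Mf(x))^{-1/n}\}.$$

If $n=2$, the set $\{f\ge M^{-1/2}\}$ has area at least $c\log M$, and $r^2f\ge c/M$ on it. If $n=1$, the set $\{R/M\le f\le2R/M\}$ has length at least $c/R$, and so $\pi$-measure at least $c/M$. On that set, $r\ge c/R$. In both cases, (15) gives the claim.

*Case $n\ge3$.* It suffices to consider a sequence of families with $M\to\infty$ and $M^{2/n}D$ bounded.

Fix $\varepsilon,\delta>0$ and disjoint cubes $B_1,\dots,B_J$. Write $B^\delta$ for the $\delta$-neighborhood of $B$. Call a label *heavy* if $p_a\ge\varepsilon/M$, and let $y_a$ be its centroid. The other labels have total mass at most $\varepsilon$.

If $y_a\in B_j^\delta$, Chebyshev's inequality gives $p_a\le\nu_a(B_j^{2\delta})+V(\nu_a)/\delta^2$. Divide by $p_a$, take expectations, and sum over the heavy labels. By (6), the expected number of heavy centroids in $B_j^\delta$ is at most
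$$M\pi(B_j^{2\delta})+\frac{MD}{\varepsilon\delta^2}.$$

Let $F_j$ consist of these centroids, together with a grid of at most $\delta M$ points that covers $B_j$ within distance $\tau=C'(\delta M)^{-1/n}$. The constant $C'$ depends only on the cubes. Then
$$\mathbb E|F_j|\le M\big(\pi(B_j^{2\delta})+\delta+o(1)\big).$$

For large $M$ we have $\tau<\delta$. Thus, for $x\in B_j$, the distance from $x$ to $F_j$ is at most $\tau$, and also at most $|x-y_a|$ for every heavy label $a$. Since $\pi=\sum_a\nu_a$,
$$\sum_j\mathbb E\int_{B_j}\operatorname{dist}(x,F_j)^2\,d\pi\le D+\varepsilon\tau^2.$$

By the definition of $Z_n$ and Jensen's inequality, the $j$th term is at least
$$Z_n\big(\inf_{B_j}f\big)\operatorname{vol}(B_j)^{1+2/n}\big(\mathbb E|F_j|\big)^{-2/n}.$$
Multiply by $M^{2/n}$. Let $M\to\infty$, then $\varepsilon\to0$, and then $\delta\to0$. We obtain
$$\liminf M^{2/n}D\ge Z_n\sum_j\big(\inf_{B_j}f\big)\operatorname{vol}(B_j)^{1+2/n}\pi(B_j)^{-2/n}.$$
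As the cubes shrink and exhaust $\mathbb R^n$, the right-hand side approaches $Z_n\int f^{1-2/n}$. Equation (7) completes the proof. ∎

### Proof of Proposition 2

Identify the states with distinct real numbers, and let $\pi$ be the stationary law.

Suppose all $M\pi(s)$ are integers, and use the key as the label. For any family with masses $1/M$ and sum $\pi$, the matrix $(M\nu_a(s))$ has unit row sums and integer column sums. By integrality of the transportation polytope, it is a convex combination of zero-one matrices with the same sums. This is a splitting of cost zero. Applying Proposition 1 at every step gives the code.

Conversely, suppose a code exists. The proof of Lemma 3 applies unchanged and yields a family of cost zero that satisfies (6). After discarding labels of mass zero, we have $\nu_a=p_a\delta_{s_a}$, where each $s_a$ has law $\pi$ and
$$\sum_ap_a\mathbf 1_{s_a=s}=\pi(s)\quad\text{almost surely}.$$
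Choose a $\mathbb Q$-linear map $\chi:\mathbb R\to\mathbb Q$ with $\chi(1)=1$. Apply it to this identity, and then take expectations. We get
$$\chi(\pi(s))=\sum_a\chi(p_a)\,\pi(s)=\pi(s).$$
Hence $\pi(s)$ is rational. ∎
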